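# A short proof for the expert advice problem with noisy low rank loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction with $N$ experts when each loss vector lies within Euclidean distance $\epsilon$ of a bounded vector in an unknown $d$-dimensional subspace. Liu, Jiang, Hatano and Takimoto gave the regret bound $O((1+\epsilon)\sqrt T(d+d^{4/3}(N\epsilon)^{1/3}))$ by reconstructing the subspace approximately. We give a short, self-contained proof of a stronger bound, $O(\sqrt T(d+\epsilon+N^{1/4}\epsilon^{1/2}))$, without any reconstruction. Our algorithm is online mirror descent with a matrix norm that grows along sign vectors, and one bounded potential counts the growth steps. The proof uses no angles between subspaces, no John ellipsoid and no restarts. The algorithm needs none of $d$, $\epsilon$ and $T$ as input.

**Keywords:** Online expert advice, Low rank loss, Noise, Potential function

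## 1. Introduction

In the expert advice problem, an algorithm chooses a distribution $\boldsymbol w_t$ over $N$ experts on each round $t\in[T]$. It then sees a loss vector $\tilde{\boldsymbol l}_t$ and pays $\boldsymbol w_t\cdot\tilde{\boldsymbol l}_t$. Its regret is

$$\mathrm{Regret}_T=\sum_{t=1}^T\boldsymbol w_t\cdot\tilde{\boldsymbol l}_t-\min_{i\in[N]}\sum_{t=1}^T\tilde{\boldsymbol l}_t(i).$$

Hazan et al. (2016) introduced the case where the losses lie in the column space of an $N\times d$ matrix, called the kernel. They proved that the optimal regret is $\Theta(\sqrt{dT})$ for a known kernel. For an unknown kernel they obtained $O(d\sqrt T)$, by computing an approximate John ellipsoid and restarting online mirror descent (OMD) whenever the span of the losses grows. Koren and Livni (2017) obtained $O(\sqrt{dT\ln T})$. Barman et al. (2018) allowed noise of bounded Euclidean norm when the kernel is known. A different noise model, entrywise approximate rank, was studied by Foster et al. (2017) and by Cohen and Mannor (2017).

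The closest work is that of Liu et al. (2021), who treat Euclidean noise together with an unknown kernel. Their main result (Theorem 8 and Corollary 9 there) is an algorithm that is given $\epsilon$ and guarantees

$$\mathrm{Regret}_T=O\Big((1+\epsilon)\sqrt T\,\big(d+d^{4/3}(N\epsilon)^{1/3}\big)\Big)\tag{1}$$

for $\epsilon=O(\sqrt N/d)$. They select a pseudo-kernel by two sequences of thresholds and control its angle to the kernel by induction. They then run the ellipsoid analysis of Hazan et al. in each epoch and optimize the thresholds. We know of no other proof of (1).

In this paper we prove (1), for every $\epsilon\ge0$, with a different and simpler algorithm. When a loss is too long for the current OMD matrix $H$, we enlarge $H$ along the vector $\operatorname{sign}(H^{-1}\tilde{\boldsymbol l}_t)$. The kernel appears only in the analysis, so there is no reconstruction error to track. Table 1 compares the bounds.

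*Table 1: Regret bounds, where $\epsilon$ bounds the Euclidean norm of the noise*

| | known kernel | unknown kernel |
|---|---|---|
| without noise | $\Theta(\sqrt{dT})$ (Hazan et al.) | $O(d\sqrt T)$ (Hazan et al.); $O(\sqrt{dT\ln T})$ (Koren and Livni); $O(\sqrt{dT\ln(2d)})$ (Appendix B) |
| with noise | $O(\sqrt{(d+\epsilon^2)T})$ (Barman et al.) | Equation (1) (Liu et al.); $O(\sqrt T(d+\epsilon+N^{1/4}\epsilon^{1/2}))$ (Theorem 3) |

Several ingredients come from earlier work. The analysis of OMD with growing matrices is standard (Duchi et al., 2011), and Barman et al. absorb noise into a multiple of the identity. Enlarging an ellipsoid when a point falls outside it is common in streaming geometry (Makarychev et al., 2022; Woodruff and Yasuda, 2022). Our basis of maximum volume is the barycentric spanner of Awerbuch and Kleinberg (2008). Following the trace of a shifted inverse under rank-one updates is familiar from Batson et al. (2012). To our knowledge, the sign update and its counting argument are new.

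Section 2 fixes the setting and proves the OMD bound. Section 3 gives the algorithm and the main theorem, and Section 3.1 recovers the parameter-dependent form of the bound of Liu et al. The appendices are not needed for these proofs. Appendix A shows that an auxiliary claim in their Theorem 8, that the pseudo-kernel has at most $d$ columns, is false. Appendix B improves our dependence on $d$.

## 2. Preliminaries

We write $\Delta(N)$ for the probability simplex and $I_N$ for the identity matrix. For $H\succeq0$, let $\|\boldsymbol x\|_H^2=\boldsymbol x^\top H\boldsymbol x$. Signs are taken coordinatewise with $\operatorname{sign}(0)=1$, so $\operatorname{sign}(\boldsymbol x)\cdot\boldsymbol x=\|\boldsymbol x\|_1$. We use the fact that inversion reverses the order of positive definite matrices. We also use the Sherman–Morrison formula: if $X$ and $X\pm\boldsymbol y\boldsymbol y^\top$ are positive definite, then

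$$(X\pm\boldsymbol y\boldsymbol y^\top)^{-1}=X^{-1}\mp\frac{X^{-1}\boldsymbol y\boldsymbol y^\top X^{-1}}{1\pm\boldsymbol y^\top X^{-1}\boldsymbol y},\tag{2}$$

and the denominator is positive.

### 2.1. Problem Setting

The observed losses have the form

$$\tilde{\boldsymbol l}_t=\boldsymbol l_t+\boldsymbol\epsilon_t,\qquad\|\boldsymbol l_t\|_\infty\le1,\qquad\|\boldsymbol\epsilon_t\|_2\le\epsilon,$$

where $\boldsymbol l_1,\dots,\boldsymbol l_T$ span a space of dimension at most $d$, and $d\ge1$. The algorithm sees only $\tilde{\boldsymbol l}_t$. Our algorithms are deterministic, so bounds for every fixed sequence also hold against an adaptive environment.

### 2.2. Online mirror descent

Given a matrix $H_t\succ0$, which may depend on $\tilde{\boldsymbol l}_1,\dots,\tilde{\boldsymbol l}_t$, OMD sets

$$\boldsymbol w_{t+1}=\arg\min_{\boldsymbol w\in\Delta(N)}\ \tilde{\boldsymbol l}_t\cdot\boldsymbol w+\frac{\sqrt t}{2}\|\boldsymbol w-\boldsymbol w_t\|_{H_t}^2.\tag{3}$$

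**Lemma 1** *Let $0\prec H_1\preceq\dots\preceq H_T$. Suppose that, for each $t$, the diagonal entries of $H_t$ are equal and at most $D$, and $\tilde{\boldsymbol l}_t^\top H_t^{-1}\tilde{\boldsymbol l}_t\le L$. Then $\mathrm{Regret}_T\le(2D+L)\sqrt T$.*

**Proof** Let $G_t=\sqrt t\,H_t$ and $G_0=0$, and fix $\boldsymbol u\in\Delta(N)$. First-order optimality in (3) gives

$$\tilde{\boldsymbol l}_t\cdot(\boldsymbol w_{t+1}-\boldsymbol u)\le\tfrac12\|\boldsymbol w_t-\boldsymbol u\|_{G_t}^2-\tfrac12\|\boldsymbol w_{t+1}-\boldsymbol u\|_{G_t}^2-\tfrac12\|\boldsymbol w_t-\boldsymbol w_{t+1}\|_{G_t}^2.$$

Add the inequality $\tilde{\boldsymbol l}_t\cdot(\boldsymbol w_t-\boldsymbol w_{t+1})\le\frac12\tilde{\boldsymbol l}_t^\top G_t^{-1}\tilde{\boldsymbol l}_t+\frac12\|\boldsymbol w_t-\boldsymbol w_{t+1}\|_{G_t}^2$ and sum over $t$:

$$\sum_{t=1}^T\tilde{\boldsymbol l}_t\cdot(\boldsymbol w_t-\boldsymbol u)\le\frac12\sum_{t=1}^T\|\boldsymbol w_t-\boldsymbol u\|_{G_t-G_{t-1}}^2+\sum_{t=1}^T\frac{L}{2\sqrt t}.$$

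The matrix $G_t-G_{t-1}$ is positive semidefinite, so its common diagonal entry bounds all its entries in absolute value. These diagonal entries telescope to at most $D\sqrt T$. Since $\|\boldsymbol w_t-\boldsymbol u\|_1\le2$, the first term is at most $2D\sqrt T$. The second is at most $L\sqrt T$. ■

## 3. Algorithm for an unknown kernel

By Lemma 1, we need a growing matrix with a small diagonal for which every loss has small dual norm. We start from $H=I_N$ and $h=1$, and use a single kind of *update*:

$$H\leftarrow H+\frac{I_N+\boldsymbol q\boldsymbol q^\top}{N},\qquad h\leftarrow h+\frac1N,\qquad\text{where }\boldsymbol q\in\{-1,1\}^N.\tag{4}$$

Whatever sign vectors are used, the following hold at all times:

1. $H\succeq hI_N$.
2. Every diagonal entry of $H$ equals $2h-1$.

The first property will control the noise. The second reduces our task to counting updates, which the next proposition does.

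**Proposition 2** *Let $\boldsymbol z_1,\dots,\boldsymbol z_T\in\mathbb R^N$ span a space of dimension at most $d$, and let $\theta,c>0$. In a sequence of updates (4), call an update* useful *if its sign vector $\boldsymbol q$ and the matrix $H$ just before it satisfy, for some $t$,*

$$\theta+\max_{s\in[T]}|\boldsymbol z_s^\top H^{-1}\boldsymbol z_t|\le c\,\boldsymbol q^\top H^{-1}\boldsymbol z_t.\tag{5}$$

*Then at most $2c^2Nd^2/\theta$ updates are useful.*

**Proof** We may assume that the dimension is exactly $d\ge1$. Choose $d$ of the vectors $\boldsymbol z_s$ spanning a parallelepiped of maximum volume, and let them be the columns of $U$. If $\boldsymbol z_t=U\boldsymbol v$, then replacing column $j$ by $\boldsymbol z_t$ multiplies the volume by $|\boldsymbol v(j)|$. Hence $\|\boldsymbol v\|_\infty\le1$. Define

$$M=\theta I_d+U^\top H^{-1}U,\qquad\Phi=\operatorname{tr}M^{-1}\in(0,d/\theta].$$

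Consider any update. Mark the new values by primes, and put $\boldsymbol a=U^\top H^{-1}\boldsymbol q$. We have $H'\succeq H+\boldsymbol q\boldsymbol q^\top/N$ and $\boldsymbol q^\top H^{-1}\boldsymbol q\le N$, so (2) gives $0\prec M'\preceq M-\boldsymbol a\boldsymbol a^\top/(2N)$. Applying (2) again and taking traces,

$$\Phi'-\Phi\ge\frac{\|M^{-1}\boldsymbol a\|_2^2}{2N}.\tag{6}$$

Now suppose that the update is useful, with $\boldsymbol z_t=U\boldsymbol v$. The left side of (5) bounds the absolute value of each coordinate of $M\boldsymbol v=\theta\boldsymbol v+U^\top H^{-1}\boldsymbol z_t$. The right side equals $c\,\boldsymbol a\cdot\boldsymbol v$. By Cauchy–Schwarz,

$$0<\boldsymbol a\cdot\boldsymbol v=(M^{-1}\boldsymbol a)\cdot(M\boldsymbol v)\le\|M^{-1}\boldsymbol a\|_2\,\sqrt d\,c\,(\boldsymbol a\cdot\boldsymbol v).$$

Thus $\Phi$ never decreases, and each useful update raises it by at least $1/(2c^2Nd)$. The claim follows because $0<\Phi\le d/\theta$. ■

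The algorithm takes the $\boldsymbol q$ that maximizes the right side of (5) for the observed loss.

> **Algorithm 1** Mirror descent with sign updates
>
> **Initialization:** $\boldsymbol w_1$ uniform, $H=I_N$, $h=1$.
>
> **For** $t=1,2,\dots$:
>
> 1. Play $\boldsymbol w_t$ and observe $\tilde{\boldsymbol l}_t$.
> 2. **While** $\tilde{\boldsymbol l}_t^\top H^{-1}\tilde{\boldsymbol l}_t>4h$, apply (4) with $\boldsymbol q=\operatorname{sign}(H^{-1}\tilde{\boldsymbol l}_t)$.
> 3. Set $H_t=H$ and compute $\boldsymbol w_{t+1}$ by (3).

**Theorem 3** *Let $\nu=\max\{\epsilon,N^{1/4}\epsilon^{1/2}\}$. Algorithm 1 makes at most $N(13d+\nu)$ updates in total, and*

$$\mathrm{Regret}_T\le8(13d+\nu)\sqrt T.$$

**Proof** Let $\theta=4d+\nu$. We show that every update made when $h\ge\theta$ is useful, with $\boldsymbol z_s=\boldsymbol l_s$ and $c=4$.

Consider such an update on round $t$. Since $H\succeq\theta I_N$ and $\theta\ge\nu$, the noise satisfies

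$$\|H^{-1}\boldsymbol\epsilon_t\|_1\le\frac{\sqrt N\epsilon}{\theta}\le\theta,\qquad\boldsymbol\epsilon_t^\top H^{-1}\boldsymbol\epsilon_t\le\frac{\epsilon^2}{\theta}\le\theta.$$

Let $m=\|H^{-1}\tilde{\boldsymbol l}_t\|_1=\boldsymbol q^\top H^{-1}\tilde{\boldsymbol l}_t$. The loop condition and $\|\boldsymbol l_t\|_\infty\le1$ give

$$4\theta<\tilde{\boldsymbol l}_t^\top H^{-1}\tilde{\boldsymbol l}_t=\boldsymbol l_t^\top H^{-1}\tilde{\boldsymbol l}_t+\boldsymbol l_t^\top H^{-1}\boldsymbol\epsilon_t+\boldsymbol\epsilon_t^\top H^{-1}\boldsymbol\epsilon_t\le m+2\theta.$$

So $m>2\theta$, and for every $s$,

$$\theta+|\boldsymbol l_s^\top H^{-1}\boldsymbol l_t|\le\theta+\|H^{-1}\boldsymbol l_t\|_1\le m+2\theta\le4(m-\theta)\le4\,\boldsymbol q^\top H^{-1}\boldsymbol l_t.$$

This is (5). By Proposition 2, at most $32Nd^2/\theta\le8Nd$ updates are made once $h\ge\theta$. Each update adds $1/N$ to $h$. Hence every loop terminates, and the final value $h_T$ of $h$ satisfies

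$$h_T\le\theta+1+8d\le13d+\nu.$$

The number of updates is $N(h_T-1)$. Lemma 1 with $D=2h_T$ and $L=4h_T$ gives the regret bound. ■

**Corollary 4** *For every $\epsilon\ge0$, Algorithm 1 has regret $O\big(\sqrt T(d+\epsilon+(N\epsilon)^{1/3})\big)$. In particular, (1) holds.*

**Proof** Since $N^{1/4}\epsilon^{1/2}=\epsilon^{1/4}\big((N\epsilon)^{1/3}\big)^{3/4}$, we have $\nu\le\max\{\epsilon,(N\epsilon)^{1/3}\}$. ■

This completes the proof of (1). Each loop test solves one linear system, and each round solves one convex quadratic program. The algorithm therefore runs in polynomial time throughout the range of $\epsilon$ considered by Liu et al.

### 3.1. General parameters

Before optimizing, Liu et al. state their Theorem 8 for general thresholds $s_k$ and $\gamma_k<\pi/2$. They keep a list of loss vectors. When the list has $k$ members, they append $\tilde{\boldsymbol l}_t$ if

$$\|\tilde{\boldsymbol l}_t\|_2\ge2s_k\quad\text{and}\quad\operatorname{dist}(\tilde{\boldsymbol l}_t,\text{span of the list})\ge2\epsilon+\gamma_k(\|\tilde{\boldsymbol l}_t\|_2+\epsilon).\tag{7}$$

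For the empty list we take $s_0=\gamma_0=0$, in line with their optimized parameters. Let $K\ge1$ be the final length of the list, and let $m_k=\max\{2s_k,6\epsilon+\gamma_k\sqrt N\}$. Their bound is

$$O\Big((1+\epsilon)\sqrt T\Big(K+\sqrt{\textstyle\sum_{k=1}^Kkm_k^2}\Big)\Big).\tag{8}$$

Their conditions on the thresholds imply $s_1\gamma_1^2\ge\epsilon$. Hence $m_1^3\ge2s_1\gamma_1^2N\ge N\epsilon$, and also $m_1\ge\epsilon$, so $\nu\le m_1$. Theorem 3 therefore gives (8) with $d$ in place of $K$, for all admissible thresholds at once.

On a particular sequence, $K$ may be smaller than $d$. Proposition 2 covers this too. Let $\boldsymbol p_t$ be the orthogonal projection of $\tilde{\boldsymbol l}_t$ onto the span of the list after the test on round $t$. By (7) and $\|\tilde{\boldsymbol l}_t\|_2\le\sqrt N+\epsilon$,

$$\|\tilde{\boldsymbol l}_t-\boldsymbol p_t\|_2\le\rho:=\max_{1\le k\le K}m_k.$$

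**Corollary 5** *Replace Step 2 of Algorithm 1 by the following: while $\boldsymbol p_t^\top H^{-1}\boldsymbol p_t>4h$ or $\|\tilde{\boldsymbol l}_t-\boldsymbol p_t\|_2>h$, apply (4) with $\boldsymbol q=\operatorname{sign}(H^{-1}\boldsymbol p_t)$. Then $\mathrm{Regret}_T\le13\big(20(1+\epsilon)K+\rho\big)\sqrt T$, which implies (8).*

**Proof** Let $b=1+\epsilon$ and $\theta=bK+\rho$. At an update with $h\ge\theta$, put $\boldsymbol x=H^{-1}\boldsymbol p_t$ and $f=\boldsymbol p_t\cdot\boldsymbol x$. Since $h\ge\rho$, the loop condition gives $f>4h$. Also $f=\boldsymbol x^\top H\boldsymbol x\ge h\|\boldsymbol x\|_2^2$, so $\rho\|\boldsymbol x\|_2\le\sqrt{hf}\le f/2$. As $\|\tilde{\boldsymbol l}_s\|_\infty\le b$,

$$|\boldsymbol p_s\cdot\boldsymbol x|\le b\|\boldsymbol x\|_1+f/2\qquad\text{for every }s.$$

Taking $s=t$ gives $f\le2b\|\boldsymbol x\|_1$. Together with $\theta\le f/4$, this proves (5) for $\boldsymbol z_s=\boldsymbol p_s$ and $c=3b$. The $\boldsymbol p_s$ span at most $K$ dimensions, so Proposition 2 gives $h_T\le\theta+1+18b^2K^2/\theta\le20bK+\rho$.

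When a loop ends, the triangle inequality gives $\tilde{\boldsymbol l}_t^\top H^{-1}\tilde{\boldsymbol l}_t\le(2\sqrt h+\sqrt h)^2=9h$. Apply Lemma 1 with $D=2h_T$ and $L=9h_T$. ■

## 4. Concluding remarks

The bound (1) follows from the standard OMD inequality, one trace potential and two norm estimates for the noise. The case $\epsilon=0$ also gives the $O(d\sqrt T)$ theorem of Hazan et al. without John's theorem or epochs. We do not know whether the rate $O(\sqrt{(d+\epsilon^2)T})$ for a known kernel can be attained when the kernel is unknown.

## Appendix A. Size of the pseudo-kernel

Theorem 8 of Liu et al. also asserts that rule (7) selects $K\le d$ vectors. We have not used this assertion, and it fails for their parameters $s_k=(20kN\epsilon)^{1/3}$ and $\gamma_k=(20k\epsilon)^{1/3}N^{-1/6}$.

Take $N=4$ and $\epsilon=\delta^4$ for a small $\delta>0$. In the standard basis, let

$$\tilde{\boldsymbol l}_1=\delta\boldsymbol e_1,\qquad\tilde{\boldsymbol l}_j=\boldsymbol e_{j-1}+\delta\boldsymbol e_j\quad(j=2,3,4).$$

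Each vector has distance $\delta$ from the span of its predecessors, while both thresholds in (7) are $O(\delta^{4/3})$. So $K=4$ when $\delta$ is small enough.

Now let $\boldsymbol l_1=\tilde{\boldsymbol l}_1+\delta^4\boldsymbol e_4$, and let $\boldsymbol l_j=\tilde{\boldsymbol l}_j$ for $j\ge2$. These four vectors lie in $[-1,1]^4$ and are orthogonal to $(-\delta^3,\delta^2,-\delta,1)$. Hence the sequence is admissible with $d=3$.

The gap is in their Equation (13), which treats the angle between two subspaces as not increasing when a common vector is adjoined to both. Corollaries 4 and 5 show that the regret bounds they state are nevertheless attainable.

## Appendix B. A sharper count

Integrating the potential over its shift gives a better bound for the same algorithm.

**Theorem 6** *With $\nu$ as in Theorem 3, Algorithm 1 satisfies $\mathrm{Regret}_T\le8\big(18\sqrt{d\ln(2d)}+\nu\big)\sqrt T$.*

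**Proof** We first sharpen Proposition 2, keeping the notation of its proof. Let $A=U^\top H^{-1}U$, $\alpha=\theta/(2d)$ and $\beta=2d\theta-\alpha$. Then $\alpha\beta\le\theta^2$, $\beta-\alpha\ge d\theta$ and $\beta/\alpha\le4d^2$. Define

$$\Psi=\int_\alpha^\beta\operatorname{tr}\big((\sigma I_d+A)^{-1}\big)\,\mathrm d\sigma\in(0,\,2d\ln(2d)],\qquad Q=(\alpha I_d+A)(\beta I_d+A).$$

Inequality (6) holds with any $\sigma>0$ in place of $\theta$. Integrating in an eigenbasis of $A$, every update satisfies

$$\Psi'-\Psi\ge\frac1{2N}\int_\alpha^\beta\|(\sigma I_d+A)^{-1}\boldsymbol a\|_2^2\,\mathrm d\sigma=\frac{\beta-\alpha}{2N}\,\boldsymbol a^\top Q^{-1}\boldsymbol a.$$

For a useful update, let $\mu$ be the maximum in (5). Then $\boldsymbol v^\top A\boldsymbol v\le\mu$ and $\|A\boldsymbol v\|_\infty\le\mu$, so

$$\boldsymbol v^\top Q\boldsymbol v=\alpha\beta\|\boldsymbol v\|_2^2+2d\theta\,\boldsymbol v^\top A\boldsymbol v+\|A\boldsymbol v\|_2^2\le d(\theta+\mu)^2\le dc^2(\boldsymbol a\cdot\boldsymbol v)^2.$$

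Cauchy–Schwarz gives $\boldsymbol a^\top Q^{-1}\boldsymbol a\ge1/(dc^2)$, so $\Psi$ rises by at least $\theta/(2c^2N)$. Thus at most $4c^2Nd\ln(2d)/\theta$ updates are useful.

Let $r=\sqrt{d\ln(2d)}$ and $\theta=8r+\nu$. Since $\theta\ge\nu$, the proof of Theorem 3 shows that every update made when $h\ge\theta$ is useful with $c=4$. Hence $h_T\le\theta+1+64r^2/\theta\le18r+\nu$. Lemma 1 with $D=2h_T$ and $L=4h_T$ finishes the proof. ■
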